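\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\proofstart}{\noindent{\bf Proof\hspace{2em}}}
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\newcommand{\cst}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The Cost of Not Reading Every Bin\\ in Chains-into-Bins Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a chains-into-bins process, each of $m$ chains is offered $d$ random
windows of $\ell$ consecutive bins on a cycle of $n$ bins, and adds one ball
to every bin of one window. Let $d\ge2$ be constant and
$n/(2e)\le m\ell=O(n)$. Batu, Berenbrink and Cooper obtain a maximum load of
$(\ln\ln m)/\ln d+O(1)$ by reading all $\ell$ loads of each window. We study
chains that share no memory and read only $q<\ell$ loads per window.

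If the chains do not see the addresses of the bins, the optimal maximum load
is, with high probability, $\exp(\Theta(\sqrt{\ln\ln m}))$ for every constant
$q<\ell$. We determine its logarithm up to a constant factor for all $q<\ell$.
The lower bound covers adaptive and randomized rules. If the addresses are
visible, the bins read in each window are fixed in advance, and
$\ln\ell\le(\ln m)^{o(1)}$, then skipping even one bin per window forces a
maximum load of $(2-o(1))(\ln\ln m)/\ln d$. When $\ell$ divides $n$, reading
one bin per window attains this bound.
\end{abstract}

\section{Introduction}

A balls-into-bins process is judged by the load of its fullest bin and by the
communication it uses. The GREEDY[$d$] process of Azar et al.~\cite{ABKU}
does well on both counts. Each of $n$ balls reads the loads of $d\ge2$ bins,
chosen independently and uniformly at random (i.u.r.) among $n$, and enters
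the lightest. The maximum load is $(\ln\ln n)/\ln d+O(1)$ with high
probability (w.h.p.).\footnote{That is, with probability tending to $1$.}

Batu, Berenbrink and Cooper~\cite{BBC} extend this result to $m$ chains of
$\ell$ balls. A chain is offered $d$ random windows of $\ell$ consecutive
bins and must occupy one of them. Their rule, GREEDY\_CHAINS[$d,\ell$], takes
the window whose largest load is smallest. For $n/(2e)\le m\ell=O(n)$ it
gives a maximum load of $(\ln\ln m)/\ln d+O(1)$. However, every chain now
reads $d\ell$ loads. They also show that one cheaper heuristic, which
balances only the first balls of the chains, fails for long chains.

This leaves room for a better rule. Loads within a window are strongly
related: none exceeds the sum of the two end loads. A small sample, or an
adaptive search, might therefore seem sufficient. In this paper we prove
lower bounds showing that it is not. Throughout, $d$ is constant,
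$n/(2e)\le m\ell=O(n)$, and a chain learns about the other chains only by
reading loads in its own windows.

Our main result concerns \emph{anonymous} rules, which refer to bins by their
offsets in a window and do not know their addresses. With a constant number
$q<\ell$ of probes per window, the best maximum load of such a rule is
\[
\exp\bigl(\Theta(\sqrt{\ln\ln m}\,)\bigr),
\]
which exceeds every power of $\ln\ln m$. For chains of length $100$, this is
the answer with one probe and also with $99$ probes. Only the hundredth probe
brings the load down to $O(\ln\ln m)$. When $q$ grows with $m$, we determine
the optimal load up to a constant factor in the exponent.

\paragraph{Clustering.}
The authors of~\cite{BBC} deliberately avoid dividing the cycle into fixed
clusters. Our results show that an agreed grid is valuable even if no chain
may be moved onto it. If addresses are visible and $\ell$ divides $n$, a
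chain can read just the bin of each window whose address is a multiple of
$\ell$. This gives a maximum load of $(2+o(1))(\ln\ln m)/\ln d$, so anonymity
is needed for our main lower bound. We also show that this factor of $2$ is
unavoidable, provided that $\ln\ell\le(\ln m)^{o(1)}$ and each window has a
fixed proper subset of bins that are read.

\paragraph{Method.}
A rule that is shown $d$ identical windows must accept one of them. Hence,
once a sequence of loads is reasonably common on the cycle, further chains
get placed on top of it. If all bins are read, each round of this argument
gains one unit of height. If some bin is skipped, a narrow peak can be lifted
unseen together with its flat surroundings. We show how to widen such a peak
into a new flat region, so that the height grows geometrically with the
number of rounds.

\subsection{Related Work}

The closest work is~\cite{BBC}. We know of no earlier lower bound for a
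general class of chain rules with limited probes. Sanders and
V\"ocking~\cite{SV} analyze random arcs on a cycle with a single choice.

For single balls, several other restrictions on information have been
studied. Alon, Gurel-Gurevich and Lubetzky~\cite{AGL} and Benjamini and
Makarychev~\cite{BM} limit the memory of the allocator. Los and Sauerwald
consider binary queries about a load~\cite{LS1} and noisy comparisons of
loads~\cite{LS2}. In our setting every answer is exact. The difficulty comes
from adding balls to bins that were not asked. Lenzen and
Wattenhofer~\cite{LW} separate anonymous bins from globally addressed bins in
parallel allocation.

Our upper bound uses the layered induction of~\cite{ABKU,BBC}. The plans in
our lower bounds are a form of witness tree (see, for example,~\cite{Voc}).
Forcing a large load by finding an isolated tree of indistinguishable choices
is an idea used by Adler et al.~\cite{ACMR} for parallel protocols.

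\section{Model and Results}

There are $n$ bins on a cycle, initially empty. The \emph{window} at position
$j$ consists of the bins $j,\dots,j+\ell-1$, modulo $n$. For $t=1,\dots,m$,
chain $t$ receives i.u.r.\ positions $j_1,\dots,j_d$, selects one of these
windows, and adds $1$ to the load of each of its bins. We assume that
$d\ge2$ is constant, that $\alpha=m\ell/n$ satisfies
$1/(2e)\le\alpha=O(1)$, and that $m\to\infty$. The parameters $\ell$ and $q$
may depend on $m$. We write
\[
N=\frac n\ell=\Theta(m),\qquad \Lambda=\ln\ln m,\qquad
\kappa=\frac{\ln(q+15)}{\ln\ln(q+15)}.
\]
We consider two kinds of rule. In both, the random bits of different chains
are independent of each other and of the positions.

\begin{itemize}
\item In an \emph{anonymous $q$-probe rule}, chain $t$ draws a decision tree
from a distribution that may depend on $t$ and on the parameters. An inner
node names a pair $(i,a)$ with $0\le a<\ell$ and branches on the load of bin
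$j_i+a$. Every path has at most $q$ probes for each $i$. A leaf names the
index of the selected window.

\item In a \emph{static $q$-probe rule}, each position $j$ has a fixed set of
at most $q$ bins of its window that are read. Chain $t$ decides by an
arbitrary function of $t$, the addresses $j_1,\dots,j_d$, the loads read, and
its random bits.
\end{itemize}

A probe returns only a load. It does not return the number of chains starting
at the bin, which the heuristic in~\cite{BBC} uses. With random tie-breaking,
GREEDY\_CHAINS[$d,\ell$] is an $\ell$-probe rule of both kinds.

The first theorem is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for $1\le q<\ell$, every
anonymous $q$-probe rule has, w.h.p., a maximum load of at least
\[
\max\left\{\exp\bigl(c\sqrt{\Lambda/\kappa}\,\bigr),\
\frac{\Lambda}{9\ln d}\right\}.
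\]
\end{theorem}

A matching rule is given in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:upper}
For $1\le q<\ell$, there is an anonymous $q$-probe rule, which always probes
the same offsets, whose maximum load is w.h.p.\ at most
$O(\Lambda^2)\cdot\exp\bigl(O(\sqrt{\Lambda/\kappa}\,)\bigr)$.
\end{theorem}

Thus, for anonymous rules and all $1\le q<\ell$,
\[
\ln(\mbox{optimal maximum load})
=\Theta\left(\sqrt{\Lambda/\kappa}+\ln\Lambda\right).
\]
In particular, an anonymous rule can reach a load of $(\ln\ln m)^{O(1)}$ if
and only if it is allowed
$q\ge\min\{\ell,(\ln m)^{\Omega(1/\ln\ln\ln m)}\}$ probes per window.

The last theorem, proved in Section~\ref{sec:static}, applies to both kinds
of rule.

\begin{theorem}\label{thm:two}
Let $1\le q<\ell$ and $\ln\ell\le(\ln m)^{o(1)}$. Every static or anonymous
$q$-probe rule has, w.h.p., a maximum load of at least
$(2-o(1))\Lambda/\ln d$. If $\ell$ divides $n$, there is a static $1$-probe
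rule whose maximum load is w.h.p.\ at most $(2+o(1))\Lambda/\ln d$.
\end{theorem}

We use two results of~\cite{ABKU} on $\nu$ bins and $d$ i.u.r.\ choices per
ball. With $O(\nu)$ balls, GREEDY[$d$] has maximum load at most
$(1+o(1))(\ln\ln\nu)/\ln d$, w.h.p. With $\nu$ balls, every online algorithm
has maximum load at least $(\ln\ln\nu)/\ln d-O(1)$, w.h.p. We also use the
bounded differences inequality~\cite{McD}: if $Z$ is a function of $m$
independent variables, and changing one variable changes $Z$ by at most
$\sigma$, then $\Pr(Z\le{\bf E}Z-x)\le\exp(-2x^2/(m\sigma^2))$ for $x\ge0$.

\section{Analysis of Anonymous Rules}\label{sec:lower}

We prove Theorem~\ref{thm:lower} in two parts. We first build high loads in a
deterministic game on $\mathbb Z$. We then show that the random process
carries out this construction somewhere on the cycle. All intervals are
intervals of integers, and $x_+=\max\{x,0\}$.

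Any $q$ probes in a window leave a run of at least
$\lceil(\ell-q)/(q+1)\rceil=\lfloor\ell/(q+1)\rfloor$ consecutive unread
bins. Let $w=\lceil\frac12\lfloor\ell/(q+1)\rfloor\rceil$. Then
\begin{equation}\label{eq:w}
\frac{\ell}{4(q+1)}\le w\le\frac\ell2,
\end{equation}
and an interval of at most $w$ bins fits into the unread run in at least $w$
ways.

\subsection{Building Load Profiles}

Fix an integer $H\ge2$. We use the following terms.

\begin{itemize}
\item A \emph{profile} is a function $P:\mathbb Z\to\{0,\dots,H\}$. A
\emph{pattern} is a word of length $2\ell$ over $\{0,\dots,H\}$. The patterns
of a function are its restrictions to intervals of length $2\ell$. The
constant pattern with value $c$ is written $\cst c$.

\item A \emph{right layer} at $y$ adds $1$ to $P$ on $[y,\infty)$. It is
\emph{legal} for a set $K$ of patterns if, before the addition, all patterns
of $P$ inside $[y,\infty)$ belong to $K$. A \emph{left layer} at $y$ is
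defined in the same way with $(-\infty,y]$.

\item A \emph{hidden layer} adds $1$ to $P$ everywhere. It is legal for $K$
if $P$ equals a constant $c$ outside a nonempty interval
$I\subseteq[-\ell,3\ell)$ of at most $w$ bins, and $\cst c\in K$.

\item Let $K_0=\{\cst0\}$. The set $K_{r+1}$ consists of $K_r$ and the
restrictions to $[0,2\ell)$ of all profiles that can be built from zero by
layers legal for $K_r$.

\item A \emph{staircase} is a nonincreasing function
$v:\{0,1,\dots\}\to\{0,\dots,H\}$. Its eventual value is $v(\infty)$. It has
\emph{rank} at most $r$ if all its patterns are in $K_r$.
\end{itemize}

The reflection $z\mapsto2\ell-1-z$ shows that each $K_r$ is closed under
reversal. Every layer increases $P(-\infty)+P(\infty)$, so a construction has
at most $2H$ layers, and a pattern in $K_r$ has at most $2H$ jumps. A right
layer at $0$ followed by a left layer at $-1$ raises a constant profile by
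one. Hence $\cst c\in K_c$ for $c\le H$. We will show that constants in fact
appear much sooner.

The first lemma builds a staircase from other staircases, whose steepness we
can choose.

\begin{lemma}\label{lem:stair}
Suppose that $\cst0,\dots,\cst k\in K_r$. Let $v$ be a staircase with
$v(\infty)\le k$. Let $b:\mathbb Z\to\mathbb Z$ be nondecreasing, with
$b(-\infty)=0$ and $b(\infty)\le v(\infty)$. Suppose that every staircase $u$
of the form
\begin{equation}\label{eq:u}
u(z)=u(0)-\bigl(b(y)-b(y-z)\bigr),\qquad y\ge0,\quad u(0)<v(y),
\end{equation}
has rank at most $r$. Then $v$ has rank at most $r+1$.
\end{lemma}

\proofstart
The function $a=v-b$ is nonincreasing and nonnegative on $[0,\infty)$. First
build the constant profile $a(\infty)$ from right and left layers. Next, for
$h=1,\dots,b(\infty)$, add a right layer at $\min\{z:b(z)\ge h\}$. These
points are nondecreasing, so each layer is laid on a constant smaller than
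$k$. The profile is now $a(\infty)+b$.

Finally, for $h=a(\infty)+1,\dots,a(0)$, add a left layer at
$y=\max\{z\ge0:a(z)\ge h\}$. These points are nonincreasing, so before this
layer the profile equals $h-1+b$ on $(-\infty,y]$. Read leftwards from $y$,
this is a staircase of the form~\eqref{eq:u}, since $h-1+b(y)<v(y)$. Thus all
layers are legal for $K_r$.

The result equals $v$ on $[0,\infty)$ and nowhere exceeds $v(0)$. No hidden
layer was used, so the construction can be translated to bring any pattern of
$v$ to $[0,2\ell)$.
\proofend

\begin{lemma}\label{lem:grow}
Let $C\ge2$ and $k\ge8C$ be integers. Put $\Delta=\lfloor k/(8C)\rfloor$ and
$E=C\Delta$, and assume $k+E\le H$. If $\cst0,\dots,\cst k\in K_r$, then
$\cst0,\dots,\cst{k+E}\in K_{r+R}$, where
\[
R=C+4+\lceil\log_C(2\ell/w)\rceil.
\]
\end{lemma}

\proofstart
Call a staircase \emph{low} if its first value is at most $k$.
Lemma~\ref{lem:stair} with $b=0$ shows that low staircases have rank at most
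$r+1$.

For $i\ge0$, let $W_i=wC^{i-1}$; the number $W_0$ need not be an integer. For
$0\le j\le C$, let $\cS(i,j)$ be the set of staircases with
\[
v(\infty)\ge4E\qquad\mbox{and}\qquad
v(z)\le k+\Delta\bigl(j-\lfloor z/W_i\rfloor\bigr)_+\quad\mbox{for all }z\ge0.
\]
We prove by induction on $i+j$ that every $v\in\cS(i,j)$ has rank at most
$r+3+i+j$. If $j=0$, then $v$ is low. In the other cases we apply
Lemma~\ref{lem:stair}, and only need to examine the staircases $u$
in~\eqref{eq:u} that are not low. These satisfy $k<u(0)<v(y)\le k+E$.

\smallskip\noindent\emph{Case $i=0$.}
Here $v(z)\le k$ for $z\ge w$, so $y<w$. Let $b$ equal $0$ on the negative
integers and $E$ elsewhere. Then $u$ equals $u(0)$ on $[0,y]$ and $u(0)-E$
afterwards.

To build $u$, lay $E$ right layers at $0$ and then $E$ left layers at $y$.
Since $2E\le k$, each is laid on a low staircase or its mirror image. The
profile is now $2E$ on $I=[0,y]$ and $E$ elsewhere. Add $u(0)-2E$ hidden
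layers. The value outside $I$ stays below $k$, so all these layers are legal
for $K_{r+1}$. The result equals $u$ on $[0,\infty)$.

Translating the construction by $-x$, for $0\le x\le y$, keeps $I$ inside
$[-\ell,3\ell)$. This gives the patterns of $u$ that start in $[0,y]$. The
others are constants below $k$. So $u$ has rank at most $r+2$, and $v$ has
rank at most $r+3$.

\smallskip\noindent\emph{Case $i,j\ge1$.}
For $h\ge0$, define
\[
b_h(z)=\Delta\cdot\min\bigl\{2C,\ (C+\lfloor z/W_h\rfloor)_+\bigr\}.
\]
Since $\lfloor(y-z)/W_h\rfloor\le\lfloor y/W_h\rfloor-\lfloor z/W_h\rfloor$,
we have
\begin{equation}\label{eq:drop}
b_h(y)-b_h(y-z)\ge\Delta\min\{C,\lfloor z/W_h\rfloor\}
\qquad\mbox{for }0\le y<CW_h,\ z\ge0.
\end{equation}
Take $b=b_{i-1}+b_i$, so that $b(\infty)=4E$. As $v(y)>k$, we have $y<CW_i$.
Also $u(\infty)\ge k-4E\ge4E$.

If $y<W_i=CW_{i-1}$, then $u(0)\le k+j\Delta$, and~\eqref{eq:drop} with
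$h=i-1$ gives $u\in\cS(i-1,j)$. If $y\ge W_i$, then $u(0)\le k+(j-1)\Delta$,
and~\eqref{eq:drop} with $h=i$ gives $u\in\cS(i,j-1)$. In both cases $u$ has
rank at most $r+2+i+j$. This completes the induction.

\smallskip
Now take $i=1+\lceil\log_C(2\ell/w)\rceil$, so that $W_i\ge2\ell$. For
$k<c\le k+E$, the staircase that equals $c$ on $[0,2\ell)$ and $k$ afterwards
lies in $\cS(i,C)$. Hence $\cst c\in K_{r+R}$.
\proofend

\subsection{From Profiles to Chains}\label{sec:plans}

A \emph{plan} has steps $1,\dots,S$ and $V=1+(d-1)S$ \emph{sites}, one of
which is the root. Each step has one \emph{target} site and $d-1$
\emph{helper} sites. Every site other than the root is a helper in exactly
one step, and is not the target of that step or of a later one. A step stands
for a chain that is offered a window in each of its $d$ sites and selects the
one in the target.

For a positive integer $B$, cut the cycle into $G=\lfloor N/B\rfloor$
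\emph{blocks}, each of between $B\ell$ and $2B\ell$ consecutive bins. Divide
the first $S\lfloor m/S\rfloor$ chains into $S$ consecutive \emph{periods} of
equal length. An \emph{embedding} assigns distinct blocks to the sites and a
chain $t_i$ of period $i$ to step $i$.

Suppose that only the chains $t_1,\dots,t_S$ are allocated. The
\emph{weight} of the embedding, for a given height, is the probability that
each $t_i$ has one window inside each of the $d$ blocks of step $i$, and that
some load reaches that height.

\begin{lemma}\label{lem:count}
Fix a static or anonymous rule, a height $h$, and a plan with $S\ge1$ steps.
Suppose that the average weight of its embeddings is at least
$(\gamma/N)^{dS}$, where $0<\gamma\le1$ and
\begin{equation}\label{eq:small}
S\bigl(B+\ln(S/\gamma)\bigr)=o(\ln m).
\end{equation}
Then the maximum load is at least $h$ with probability
$1-\exp(-m^{1-o(1)})$.
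\end{lemma}

\proofstart
Call two chains adjacent if some block meets an offered window of each. The
decisions in a connected component depend only on the positions and random
bits of its own chains. Let $Z$ be the number of components that produce a
load of at least $h$.

There are at least $(G/2)^V(m/(2S))^S$ embeddings. Fix one. The other chains
avoid its blocks with probability at least $(1-3BV/N)^{dm}=e^{-O(BS)}$,
independently of the event defining its weight. When both events occur,
$t_1,\dots,t_S$ form a component counted by $Z$. A component arises in this
way from at most $V!$ embeddings. Since $V+S=dS+1$,
\[
{\bf E}Z\ \ge\ \frac{e^{-O(BS)}}{V!}\left(\frac G2\right)^V
\left(\frac m{2S}\right)^S\left(\frac\gamma N\right)^{dS}
\ \ge\ m\,e^{-O(S(B+\ln(S/\gamma)))}\ =\ m^{1-o(1)}.
\]

The windows of a chain meet at most $2d$ blocks. Deleting the chain therefore
splits its component into at most $2d$ parts, and changes $Z$ by at most
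$2d$. Altering its positions and random bits changes $Z$ by at most $4d$. The
bounded differences inequality gives $\Pr(Z=0)\le\exp(-m^{1-o(1)})$.
\proofend

\begin{lemma}\label{lem:plan}
Suppose that $\cst H\in K_r$, and let $B=24H+2$. There is a plan with
$S\le(52dH^2)^r$ steps such that, for every anonymous $q$-probe rule, every
embedding has weight at least $(\gamma/N)^{dS}$ for the height $H$. Here
$\gamma\le1$ and $\ln(1/\gamma)=O(Sq\ln H)$.
\end{lemma}

\proofstart
We first give each chain a \emph{nominal} position. The nominal loads are
those obtained by placing every chain there. We then allow small shifts,
because exact positions are too unlikely when $\ell$ is large.

\smallskip\noindent\emph{The plan.}
For every pattern $\pi\in K_r$ we define a plan whose root ends with nominal
loads $\pi$ on $[0,2\ell)$, in coordinates local to its block. For $\cst0$
take a single site and no steps. For $\pi\in K_r\setminus K_{r-1}$, let
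$P_0=0,P_1,\dots,P_M$ be a construction of $\pi$ by layers legal for
$K_{r-1}$. Put
\[
J_h=\bigl[-6\ell(M-h),\ 2\ell+6\ell(M-h)\bigr).
\]
Since $M\le2H$, the interval $J_0$ fits in a block. We implement layer $h$ by
the following chains.

\begin{itemize}
\item For a right layer at $y$, let $y'=\max\{y,\min J_h\}$. Place chains at
$y',y'+\ell,\dots$ as long as the position lies in $J_h$. The \emph{field} of
each such rightward chain is its window together with the next $\ell$ bins on
the right. A left layer is implemented by leftward chains, symmetrically.

\item For a hidden layer, first place a \emph{blind} chain whose window
contains $I$. Its position will be chosen later, and necessarily lies in
$(-2\ell,3\ell)$. Then continue outwards with $6(M-h)+3$ abutting chains on
each side. These are rightward and leftward chains, with fields as above.
Whatever the position of the blind chain, the chains together cover $J_h$.
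\end{itemize}

All these windows and fields lie in $J_{h-1}$. By induction, the nominal
loads equal $P_h$ on $J_h$ after layer $h$. The field of a chain is disjoint
from the earlier chains of its layer. So, just before the chain is placed,
its field nominally carries a pattern of $K_{r-1}$. In a hidden layer this
pattern is always $\cst c$, where $c$ is the value outside $I$.

Each chain is a step whose target is the root. Its $d-1$ helpers are the
roots of fresh copies of the plan for the pattern on its field. For a blind
chain we use the pattern $\cst c$. The steps of these copies come first. A
layer consists of at most $B$ chains, so at most $2HB\le52H^2$ steps target
the root. By induction the plan has at most $(52dH^2)^r$ steps. From now on
we use the plan for $\cst H$.

\smallskip\noindent\emph{The shifts.}
Put $Q=(H+1)^{dq}$ and $D=24HQ^2$. If $w<D^S$, let $s_i=1$ for all $i$.
Otherwise let $s_i=\lfloor w/D^S\rfloor D^i$. In both cases $s_i\le w$ for
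$i\le S$, and by~\eqref{eq:w},
\[
\frac{s_i}D\ge\gamma\ell,\qquad\mbox{where}\quad
\gamma=\frac1{8(q+1)D^{S+1}}.
\]
The chain of step $i$ may be shifted into its field by any $x\in[0,s_i)$.
Blind chains are not shifted. Call a bin \emph{faulty} if its actual and
nominal loads differ. Before step $i$, the number of faulty bins is at most
\begin{equation}\label{eq:faulty}
2\sum_{j<i}(s_j-1)\le\frac{4s_i}D.
\end{equation}

Suppose that the first $i-1$ steps went as intended, and condition on them
and on the decision tree of chain $t_i$. We will find an index $i^*$, and at
least $s_i/D$ \emph{good} positions in each of the $d$ blocks of the step,
such that the tree outputs $i^*$ whenever choice $i^*$ is good in the target
and the other choices are good in the helpers. The step then goes as intended
with probability at least $(\gamma\ell/n)^d=(\gamma/N)^d$.

Consider a rightward chain with pattern $\pi$ on its field; leftward chains
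are symmetric. Let $A$ be the set of offsets that the tree can probe when all
answers lie in $\{0,\dots,H\}$. The tree has depth at most $dq$, so
$|A|\le Q$. The pattern has at most $2H$ jumps. Hence the vector
$(\pi(x+a))_{a\in A}$ changes at most $2HQ$ times as $x$ runs through
$[0,s_i)$. It is therefore constant on a set $X$ of at least $s_i/(3HQ)$
shifts.

Each of the $d$ blocks nominally contains a copy of $\pi$. In each block,
discard the shifts $x\in X$ for which bin $x+a$ of this copy is faulty for
some $a\in A$. By~\eqref{eq:faulty}, at most $4Qs_i/D=s_i/(6HQ)$ shifts are
discarded. At least $s_i/(6HQ)\ge s_i/D$ remain, and they give the good
positions. All good windows show the same loads at the offsets in $A$. So the
tree follows one fixed path, and $i^*$ is its output.

For a blind chain, run the tree with every answer equal to $c$, and let $i^*$
be the output. At least $w\ge s_i$ positions in the target put all of $I$ at
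offsets that are not read in window $i^*$. In each helper, consider the
positions in $[0,s_i)$. Discard any position that puts a faulty bin at one of
the at most $dq\le Q$ offsets read along this path. By~\eqref{eq:faulty}, at
least $s_i/D$ positions remain in each block. With these positions every
answer is indeed $c$.

Thus all steps go as intended with probability at least $(\gamma/N)^{dS}$.
The root then has nominal load $H$ on $2\ell$ bins. At most
$2\sum_{j\le S}(s_j-1)\le3w<2\ell$ bins are faulty, so some bin has load $H$.
\proofend

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with the bound $\Lambda/(9\ln d)$. Add an independent uniform number
from $[0,1)$ to every offered position, and cut the resulting real circle
into $m$ equal arcs. The rule induces a randomized online allocation of $m$
balls to $m$ arcs with $d$ i.u.r.\ choices. By~\cite{ABKU}, w.h.p.\ some arc
receives at least $\Lambda/\ln d-O(1)$ chains. An arc involves at most
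$2e\ell+2\le8\ell$ consecutive positions, and chains starting within $\ell$
consecutive positions share a bin. This proves the bound.

Let $\xi=\sqrt{\Lambda/\kappa}$. If $\xi<\ln\Lambda$, the bound just proved
exceeds $e^{\xi/2}$ for large $m$. So assume $\xi\ge\ln\Lambda$. Then
$\kappa\le\Lambda/\ln^2\Lambda$, which implies $\ln q=o(\Lambda)$, that is,
$q=(\ln m)^{o(1)}$.

Take $C=\lceil\sqrt{\ln(q+15)}\,\rceil$. Then $C=O(\kappa)$ and
$\ln C\le\xi$. By~\eqref{eq:w}, the number $R$ in Lemma~\ref{lem:grow} is
$O(\kappa)$. Define
\[
k_0=8C,\qquad k_{a+1}=k_a+C\lfloor k_a/(8C)\rfloor,
\]
so that $17/16\le k_{a+1}/k_a\le9/8$. For a small constant $\varepsilon>0$,
let $a^*=\lfloor\varepsilon\xi\rfloor$ and $H=k_{a^*}$. Then
$\ln H=\Omega(\varepsilon\xi)$ and $\ln H=O(\xi)$.

The set $K_{8C}$ contains $\cst0,\dots,\cst{k_0}$. Applying
Lemma~\ref{lem:grow} $a^*$ times gives $\cst H\in K_r$ with
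$r=8C+Ra^*=O(\varepsilon\kappa\xi)$. The plan of Lemma~\ref{lem:plan}
therefore satisfies
\[
\ln S\le r\ln(52dH^2)=O(\varepsilon\kappa\xi^2)=O(\varepsilon\Lambda),
\]
with absolute implied constants once $m$ is large. Choose $\varepsilon$ so
that $S\le(\ln m)^{1/4}$. Both $q$ and $H$ are $(\ln m)^{o(1)}$, so the left
side of~\eqref{eq:small} is at most $(\ln m)^{1/2+o(1)}$. By
Lemma~\ref{lem:count}, the maximum load is w.h.p.\ at least
$H\ge e^{c\xi}$.
\proofend

\section{Analysis of GREEDY\_PROBES[$d,q$]}\label{sec:upper}

In this section we define a rule, GREEDY\_PROBES[$d,q$], and use it to prove
Theorem~\ref{thm:upper}. The rule scores a window by both the height and the
width of its peaks.

Let $R$ be the largest integer with $2\le R\le\Lambda$ and $(24R)^R\le q$. If
there is none, let $R=1$. Then $R=\Omega(\min\{\kappa,\Lambda\})$. For
$a\ge0$, put
\[
C=24R,\qquad\Delta_a=\lceil\Lambda\rceil12^a,\qquad k_a=2R\Delta_a.
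\]
We define a sequence of tests for a window.

\begin{itemize}
\item If $R=1$, probe the offset $\lfloor\ell/2\rfloor$. The window passes
test $a$ if this load is at least $k_a$.

\item If $R\ge2$, let $\delta=\lfloor\ell/(2C^{R-2})\rfloor$. Probe the
offset $\ell-1$ and all offsets divisible by $\delta$. This takes at most
$4C^{R-2}+2\le q$ probes. Let $Y$ be the sum of the two end loads. The window
passes test $aR$ if $Y\ge k_a$. For $1\le i<R$, it passes test $aR+i$ if it
contains an interval of $\delta C^{i-1}$ bins in which every probed bin has
load at least $k_a+2i\Delta_a$.
\end{itemize}

The \emph{score} of a window is the largest index of a test it passes, or
$-1$ if it passes none. Scores never decrease with time. Each chain selects a
window of least score, breaking ties at random. The score of a chain is the
score of that window just before the chain is placed.

Every chain that meets a window covers one of its end bins. Hence $Y$ bounds
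the number of such chains, and so bounds every load in the window.

\begin{lemma}\label{lem:score}
Let $\lambda=aR+i$ with $a\ge0$ and $0\le i<R$. A window of score greater
than $\lambda$ meets at least $\Delta_a$ chains of score at least $\lambda$.
Moreover, a bin of load at least $12k_a$ is covered by a chain of score at
least $aR$.
\end{lemma}

\proofstart
Write $k=k_a$ and $\Delta=\Delta_a$. First let $R=1$. If $12k$ chains cover a
bin, then $6k$ of them start within $\lceil\ell/2\rceil$ consecutive
positions. Each of these covers the probed bins of all the others. The last
$5k$ of them therefore passed test $a$. This proves both statements.

Now let $R\ge2$. The second statement holds because $Y$ bounds every load in
the window. For the first, we may assume that the score is exactly
$\lambda+1$, since $\Delta_a$ increases with $a$.

If $i=0$, some bin of the window has load at least $k+2\Delta$. The last
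$\Delta$ chains covering it saw $Y\ge k$ and passed test $aR$.

If $1\le i\le R-2$, the window fails test $(a+1)R$. So fewer than
$12k=C\Delta$ chains meet it. Cut the interval that witnesses test
$\lambda+1$ into $C$ pieces of length $\delta C^{i-1}$. A chain meets the
window in an initial or final segment, so there is at most one piece that it
meets without covering. Hence some piece is met but not covered by fewer than
$\Delta$ chains. This piece contains a probed bin, whose load is at least
$k+2(i+1)\Delta$. So at least $k+2i\Delta+\Delta$ chains cover the whole
piece. The last $\Delta$ of them passed test $aR+i$.

If $i=R-1$, then $Y\ge12k$, so some end bin has load at least $6k$. There are
two intervals of length $\delta C^{R-2}\le\ell/2$ with this bin as an
endpoint, and every chain covering the bin covers one of them. Thus one of
them is covered by $3k$ chains. The last $k$ of these saw load at least $2k$
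throughout it, and passed test $aR+R-1$.
\proofend

We now apply layered induction. Define $\beta_0=\Lambda^{-1/2}$ and
$\beta_{\lambda+1}=\beta_\lambda^{\Delta_a/4}$, where
$a=\lfloor\lambda/R\rfloor$. Let $\mathcal E_\lambda$ be the event that, at
the end of the process, at most $\beta_\lambda n$ windows have score at least
$\lambda$. The average load is $\alpha$ and the average of $Y$ is $2\alpha$.
So at most $2\alpha n/k_0$ windows pass any test, and $\mathcal E_0$ holds
surely for large $m$.

Fix a window. Call chain $t$ \emph{marked} if three conditions hold when it
arrives: at most $\beta_\lambda n$ windows have score at least $\lambda$; all
its $d$ windows are among them; and one of its windows meets the fixed
window. Given the past, a chain is marked with probability at most
$d(2\ell/n)\beta_\lambda^{d-1}\le2d\ell\beta_\lambda/n$. By
Lemma~\ref{lem:score}, the probability that $\mathcal E_\lambda$ holds and
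the fixed window ends with score greater than $\lambda$ is at most
\[
\binom m{\Delta_a}\left(\frac{2d\ell\beta_\lambda}n\right)^{\Delta_a}
\le(2d\alpha\beta_\lambda)^{\Delta_a}
\le\beta_\lambda^{\Delta_a/2}=\beta_{\lambda+1}^2.
\]
Markov's inequality gives
$\Pr(\mathcal E_\lambda\setminus\mathcal E_{\lambda+1})\le\beta_{\lambda+1}$.
Since $\sum_\lambda\beta_\lambda=o(1)$, w.h.p.\ all the events
$\mathcal E_\lambda$ hold.

Let $a^*=\lceil\sqrt{\Lambda/R}\,\rceil+1$. For large $m$,
\[
\ln(1/\beta_{a^*R})\ge12^{Ra^*(a^*-1)/2}\ge12^{\Lambda/2}\ge\ln m.
\]
So the probability that $\mathcal E_{a^*R}$ holds and some chain has score at
least $a^*R$ is at most $m\cdot m^{-d}$. By Lemma~\ref{lem:score}, w.h.p.\
every load is below
\[
12k_{a^*}=O\bigl(\Lambda^2\,12^{\sqrt{\Lambda/R}}\bigr).
\]
As $\sqrt{\Lambda/R}=O(\sqrt{\Lambda/\kappa}+1)$, this proves
Theorem~\ref{thm:upper}.
\proofend

\section{Allocating Chains with Known Addresses}\label{sec:static}

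In this section we prove Theorem~\ref{thm:two}, including its statement about
anonymous rules.

\subsection{Proof of the Upper Bound}

Suppose that $\ell$ divides $n$. Each window contains exactly one bin whose
address is a multiple of $\ell$. Read that bin, and select the window where
it is lightest. On these $N$ bins the process is GREEDY[$d$] with $O(N)$
balls, so their loads are w.h.p.\ at most $(1+o(1))\Lambda/\ln d$. A chain
covering any other bin also covers one of the two multiples of $\ell$ on
either side of it. The bound follows.
\proofend

\subsection{Proof of the Lower Bound}

Fix $0<\varepsilon<1$ and put
\[
k=\lfloor(1-\varepsilon)\Lambda/\ln d\rfloor,\qquad
\Delta=\lceil\sqrt k\,\rceil,\qquad H=2k,\qquad B=24H+5.
\]
We construct a plan that reaches the height $2k-\Delta$, and then apply
Lemma~\ref{lem:count}.

\paragraph{The plan.}
All sites now use the same coordinates, and no chain is shifted. We use only
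right layers at $0$, left layers at $0$, and hidden layers with $I=\{0\}$.
They are implemented by chains as in the proof of Lemma~\ref{lem:plan}, with
every blind chain at position $-s$ for a fixed $s\in[0,\ell)$. All windows
lie within distance $(12H+2)\ell$ of bin $0$.

The helpers of a step need only reproduce the $\ell$ loads in the target's
window, at the same position. For a blind chain they show the constant that
the target has outside bin $0$.

A window of constant load $c$ can be produced at any position by stacking $c$
chains there. If this takes $S_c$ steps, helpers included, then $S_0=0$ and
$S_{c+1}=dS_c+1$. Hence $S_c<d^c$.

Say that a window has \emph{type} $(f,i)$ if bin $0$ has load $f+i$ and its
other bins have load $i$. The type is \emph{right} if bin $0$ is the first
bin of the window, and \emph{left} if it is the last. Apart from blind
chains, only the first chain of a right or left layer can lie on a
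nonconstant window, and that window has a type.

Let $T=2dHB$. We claim that, for $0\le f\le k-\Delta$ and $0\le i\le k$, both
types $(f,i)$ can be produced by plans with at most
$d^kT^{2\lceil f/\Delta\rceil}$ steps. For $f=0$ the window is constant. For
$f\ge1$ we use induction on $f$ and construct the right type. The left type
follows by reflection in bin $0$, since the implementation works for every
value of $s$.

\begin{itemize}
\item Suppose that $i\le f$, and let $y=\min\{i,(f-\Delta)_+\}$. Lay $y$
right layers, $y$ left layers, $i-y$ hidden layers, and $f-y$ further left
layers. Bin $0$ ends with load $f+i$, and the bins on its right with load
$i$. The nonconstant windows required of the helpers have left type $(y,j)$
with $j<i+f-y$. Here $i+f-y\le f+\Delta\le k$ and
$\lceil y/\Delta\rceil<\lceil f/\Delta\rceil$.

\item Suppose that $i>f$. Lay $f$ left layers, $f$ right layers, and $i-f$
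hidden layers. The nonconstant windows required have right type $(f,j)$ with
$j<f$. These were obtained in the first case.
\end{itemize}

All constant windows required have load at most $k$. In each case at most
$2HB$ steps target the root, so the bound on the size of the helpers' plans
is multiplied by at most $T$. This proves the claim. The type $(k-\Delta,k)$
contains a load of $2k-\Delta$, and its plan has
\[
S\le d^ke^{O(\sqrt k\ln k)}\le(\ln m)^{1-\varepsilon+o(1)}
\]
steps.

We show next that the average weight of an embedding is at least
$(\gamma/N)^{dS}$ with $\ln(1/\gamma)=O(\ln(S\ell))$. Since
$\ln\ell\le(\ln m)^{o(1)}$, condition~\eqref{eq:small} then holds. As
$\varepsilon$ is arbitrary, Lemma~\ref{lem:count} gives the theorem.

\paragraph{Anonymous rules.}
Condition on the tree of a step, and run it on $d$ copies of the helpers'
window. Offer the target's window at the index that the tree outputs, and the
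helpers' windows at the other indices. For a blind step, first move the blind
chain so that bin $0$ is at an offset not read in the selected window. This
is possible because $q<\ell$. The other chains of that layer move with it.
Their helpers need not move, because the rule is anonymous. Each step goes as
intended with probability at least $n^{-d}$, so we may take $\gamma=1/\ell$.

\paragraph{Static rules.}
In each block, consider the window starting $(12H+2)\ell$ bins from its left
end. It has an unread offset. Some offset $s$ is unread in this window for a
set $U_0$ of at least $G/\ell$ blocks. Choose coordinates in every block so
that this window has position $-s$. If all sites are embedded in $U_0$, then
at every step the loads read in the target agree with the helpers' window.

The rule may favour some addresses, so we must choose the blocks with care.
For step $i$ and blocks $b_1,\dots,b_d$, not necessarily distinct, consider
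the following experiment. Take a uniformly random chain of period $i$. Offer
it the window of step $i$ in each of these blocks, in uniformly random order,
and answer its probes according to the helpers' window. Let
$F_i(b_1,\dots,b_d)$ be the probability that it selects the offer coming from
the first argument. By symmetry, $F_i$ has average $1/d$ over $W^d$ for every
nonempty set $W$ of blocks.

Put $\eta=1/(2S\ell)$ and, for $i=1,\dots,S$, define
\[
U_i=\Bigl\{b\in U_{i-1}:\
\sum_{b_2,\dots,b_d\in U_{i-1}}F_i(b,b_2,\dots,b_d)\ge\frac{(\eta G)^{d-1}}d
\Bigr\}.
\]
If $W=U_{i-1}\setminus U_i$ had at least $\eta G$ elements, averaging over
$W^d$ would show that some element of $W$ belongs to $U_i$. Hence
$|U_{i-1}\setminus U_i|<\eta G$, and so $|U_S|\ge G/(2\ell)$.

Embed the root in $U_S$. Then, for $i=S,\dots,1$, embed the helpers of step
$i$ in $U_{i-1}$. The target of step $i$ is the root or a helper of a later
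step, so it has already been embedded in $U_i$. At most $dVG^{d-2}$ tuples of
helpers repeat a block or reuse an earlier one. This is less than
$(\eta G)^{d-1}/(2d)$, because $G=m^{1-o(1)}$, while $V$ and $1/\eta$ are
$m^{o(1)}$. Summing over assignments of distinct blocks of $U_0$, we obtain
\[
\sum\ \prod_{i=1}^SF_i\ \ge\
\frac G{2\ell}\left(\frac{(\eta G)^{d-1}}{2d}\right)^S
=\frac{G^V}{2\ell}\left(\frac{\eta^{d-1}}{2d}\right)^S.
\]

For each such assignment, the weight averaged over $t_1,\dots,t_S$ is at
least $n^{-dS}\prod_iF_i$. There are at most $G^V$ assignments in all. So the
average weight is at least
$(2\ell)^{-1}\bigl(\eta^{d-1}/(2dn^d)\bigr)^S$. This equals
$(\gamma/N)^{dS}$ for some $\gamma\le1$ with $\ln(1/\gamma)=O(\ln(S\ell))$,
as required.
\proofend

\section{Conclusions and Open Problems}

For constant $d$, bounded average load of at least $1/(2e)$, and
$\ln\ell\le(\ln m)^{o(1)}$, no anonymous or static rule with fewer than
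$\ell$ probes per window matches the load of GREEDY\_CHAINS[$d,\ell$]. For
anonymous rules we determined the trade-off between probes and load, for
every chain length, up to a constant factor in the exponent.

Our lower bounds do not cover rules that both see addresses and choose their
probes adaptively or at random. Can such a rule, with few probes, beat the
factor $2$ in Theorem~\ref{thm:two}? We have also not considered probes
outside the offered windows. Finally, for fixed $q<\ell$ and anonymous rules,
it would be interesting to know whether the logarithm of the optimal load,
divided by $\sqrt{\ln\ln m}$, has a limit, and how that limit depends on $q$
and $\ell$.

\end{document}
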